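# The Price of a Single Imputation in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for latent variable models often pick an observation, draw its latent variable once from the posterior, and evaluate complete-data gradients at the completed pair. We ask what is lost by never drawing twice for the same observation. We consider algorithms that access the model only through these two operations, and assume that the first $p\ge2$ derivatives of the complete-data log-likelihood have uniformly sub-exponential tails. For a bounded initial gap, the optimal dimension-free number of operations needed to find an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-3-2/(3p)})$. For $p=2$ this is $\Theta(\varepsilon^{-10/3})$, against $O(\varepsilon^{-4})$ for stochastic gradient descent. Two imputations per observation give $O(\varepsilon^{-3})$, so the second is strictly useful at every finite smoothness order. We also show that the missing information matrix, applied to a unit vector, has dimension-free minimax error $\Theta(N^{-1/2+1/(3p)})$ after $N$ operations. The bounds match without logarithmic factors. The lower bounds use models of growing dimension.

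## 1. Introduction

In a latent variable model, the gradient of the marginal log-likelihood is a posterior mean of the complete-data gradient. One posterior draw, or *imputation*, therefore gives an unbiased gradient. This fact underlies stochastic approximation for incomplete data (Gu and Kong, 1998; Cai, 2010).

Fang and Li (2021) add variance reduction while keeping one imputation per sampled observation. They impute at the current parameter and use that imputation in both terms of a gradient difference. They also refine their estimator with a single-imputation version of the identity of Louis (1982).

Both constructions meet the same obstacle. The shared difference has small variance, but it ignores the movement of the posterior. To first order, the omitted term is the *missing information*: the covariance of the complete-data gradient within an observation. Two imputations of one observation estimate this covariance without bias. One imputation does not separate it from the variation between observations.

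In this paper, we ask whether a single imputation can be made as good as two by choosing the parameter at which it is drawn. For black-box algorithms under $p$-th order smoothness, the choice recovers much of the gap but not all of it. We give an algorithm of complexity $O(\varepsilon^{-3-2/(3p)})$ and prove that no single-imputation algorithm has a better dimension-free guarantee. To our knowledge, the best earlier exponent available in this setting is $3+1/(p-1)$, and the question of a gap between one and two imputations has not been studied.

Section 2 gives the setting and Section 3 the algorithms. Upper bounds are stated in Section 4 and lower bounds in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation and Setting

Let $f_\theta(y,z)$, $\theta\in\mathbb R^d$, be the joint density of a response $y$ and a latent variable $z$. Write $H(\theta)=-\log f_\theta(y,z)$ and $g_\theta=\nabla H(\theta)$. Responses follow a law $Q$, which may be an empirical distribution and need not belong to the model. The objective is
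$$F(\theta)=-\mathbb E_Q\log\{f_\theta(y)/f_0(y)\}.$$
We use $\mathbb E_\theta$ for expectation under $y\sim Q$, $z\sim f_\theta(z\mid y)$. The within-observation covariance and the missing information are
$$\mathcal C_\theta(X,R)=\mathbb E_Q\,\mathrm{Cov}_\theta(X,R\mid y),\qquad M(\theta)=\mathcal C_\theta(g_\theta,g_\theta).$$

A *single-imputation algorithm* is any adaptive, possibly randomized, algorithm that accesses the problem through two calls.

- **Impute**$(\theta)$ draws a fresh $y\sim Q$ and one $z\sim f_\theta(z\mid y)$. It stores the pair and returns only a label.
- **Score**$(\text{label},\theta')$ returns $g_{\theta'}$ for any stored pair.

Complexity is the total number of calls. With indices sampled with replacement and exact posterior draws, Algorithm 1 of Fang and Li (2021) is of this type.

We write $\mathrm{Avg}^\theta_b[X]$ for the average of $X$ over $b$ fresh imputations at $\theta$. Norms are Euclidean or operator norms, and
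$$\|X\|_*=\inf\{r>0:\ \sup_\theta\mathbb E_\theta e^{\|X\|/r}\le2\}.$$
The constants $c,C$, and those in $O(\cdot)$, depend only on $p$.

### 2.2. Examples

**Latent Class Models.** With finitely many classes, binary items and logit parameters, all derivatives of $H$ are bounded. The smoothness assumption of Section 4 then holds for every $p$, after rescaling $\theta$.

**Gaussian Models.** Let $0\prec\Sigma\prec I$, and let $\nu$ be the density of $y\sim N(0,I-\Sigma)$, $z\mid y\sim N(y,\Sigma)$. Take $Q=N(0,I-\Sigma)$ and
$$f_\theta(y,z)\propto\nu(y,z)\exp\{\langle a(\theta),z\rangle-A(\theta)\},\tag{1}$$
with a proportionality constant free of $\theta$. The posterior is $N(y+\Sigma a,\Sigma)$. Hence a single imputation has law
$$z\sim N(\Sigma a(\theta),I),\tag{2}$$
while $F=A-\frac12a^\top\Sigma a+\text{const}$. The posterior covariance $\Sigma$ enters the objective, but single imputations reveal it only through noisy matrix–vector products.

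**Louis' Identity.** Suppose the model is well specified with true value $\theta^*$. A pair imputed at $\theta^*$ is then an ordinary draw from $f_{\theta^*}(y,z)$. By the Bartlett identities, the single-imputation Hessian estimate in Section 4.1 of Fang and Li (2021), evaluated at $\theta^*$, tends to the zero matrix. The Fisher information is $I(\theta^*)=\mathbb E_{\theta^*}[g_{\theta^*}g_{\theta^*}^\top]-M(\theta^*)$, and the difficult term is $M$.

## 3. Algorithms

Our starting point is the expansion, proved in Lemma 1,
$$\nabla F(\theta+w)-\nabla F(\theta)=\mathbb E_{\theta+w}[g_{\theta+w}-g_\theta]-M(\theta)w+O(\|w\|^2).\tag{3}$$
The first term is the shared difference of Fang and Li. Algorithm 1 adds an estimate of the second.

**Algorithm 1 (Corrected Latent Gradient).** Given a step size $\gamma$ and a bound $\Delta$ on the initial gap, set
$$h=\gamma^{2/(3p)},\quad q=\lceil h/\gamma\rceil,\quad b=\lceil 1/(h\gamma)\rceil,\quad S=\lceil\Delta/\gamma^2\rceil,\quad\theta_0=0.$$
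For $t=0,\dots,S-1$:

1. If $q$ divides $t$, set $\hat g_t=\mathrm{Avg}^{\theta_t}_{\lceil\gamma^{-2}\rceil}[g_{\theta_t}]$. Otherwise set
$$\hat g_t=\hat g_{t-1}+\mathrm{Avg}_b^{\theta_t}[g_{\theta_t}-g_{\theta_{t-1}}]+\gamma\hat M(\theta_{t-1},v_{t-1}).$$
2. Set $v_t=\hat g_t/\|\hat g_t\|$ (any unit vector if $\hat g_t=0$) and $\theta_{t+1}=\theta_t-\gamma v_t$.

Output $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{S-1}$.

**Algorithm 2 (Missing Information $\hat M(\theta,v)$).** The inputs are $\theta$, a unit vector $v$, and $h,b$.

1. For a completed pair, let $G$ be the polynomial of degree at most $p-2$ that interpolates $t\mapsto g_{\theta+tv}$ at $0,h,\dots,(p-2)h$. Define
$$R_t=\int_0^t\langle v,g_{\theta+sv}-G(s)\rangle\,ds.$$
An unbiased estimate of $R_t$ is $\tilde R_t=t\langle v,g_{\theta+sv}-G(s)\rangle$, with $s$ uniform on $[0,t]$.
2. For $i=0,\dots,2p-2$, let $\hat c^{(i)}$ be the output of Algorithm 3 at $\theta+ihv$ with $\tilde R=\tilde R_{ih}$. Use the least power of $8$ with $m\ge h^{-p}$.
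3. Let the weights $\kappa_i$ satisfy $\sum_{i=0}^{2p-2}\kappa_i\pi(i)=\pi'(0)$ for all polynomials $\pi$ of degree at most $2p-2$. Output
$$\hat M(\theta,v)=\mathrm{Avg}_b^\theta[G'(0)]-\frac1h\sum_{i=0}^{2p-2}\kappa_i\big\{\mathrm{Avg}_b^{\theta+ihv}[G(ih)]+\hat c^{(i)}\big\}.$$

**Algorithm 3 (Nested Subspaces).** The inputs are $\theta$, an unbiased estimate $\tilde R$ of a scalar $R(y,z)$, $m=8^\ell$ and $b$. The target is $\mathcal C_\theta(g_\theta,R)$. Put $r_k=r_04^{-k}$, with $r_0$ the constant of Lemma 1, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

1. Let $V_0$ be the span of $g_\theta$ over $m$ imputations at $\theta$.
2. For $k=0,\dots,\ell-1$, make $m8^{-k-1}$ imputations at $\theta$. For each, draw $w$ uniformly from the ball of radius $r_k$ in $V_k$. Let $V_{k+1}$ be the span of all the resulting vectors $\Pi_kg_\theta$ and $\Pi_kg_{\theta+w}$. Set $V_{\ell+1}=\{0\}$.
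3. For $k=0,\dots,\ell$, let $\hat c_k$ be the average of $\lceil b2^{-k}\rceil$ independent copies of $-(\dim V_k/r_k)\tilde Re$. Here $e$ is uniform on the unit sphere of $V_k$, and the imputation is made at $\theta+r_ke$. Set $\hat c_k=0$ if $V_k=\{0\}$.
4. Output $\hat c=\sum_{k=0}^\ell(\Pi_k-\Pi_{k+1})\hat c_k$.

Three features explain the design.

1. Moving the imputation parameter along $v$ and watching the gradient gives a finite difference for $Mv$. Its leading error comes from the non-polynomial remainder $R_t$.
2. That error is a covariance between the gradient and $R_t$. Since covariance is symmetric, it can be measured in reverse: move the imputation parameter in other directions and watch the small scalar $R_t$.
3. The reverse measurement would cost a power of $d$. However, its target and its successive smoothing errors lie close to spans of a few sampled gradients, which removes the dimension.

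**Connections to variance reduction**

The outer loop follows SPIDER (Fang et al., 2018) and its Hessian–vector form (Arjevani et al., 2020). Those methods use unbiased increments, which the shared difference does not provide. SPIDER-EM (Fort et al., 2020) uses exact conditional expectations. Fort and Moulines (2023) allow Monte Carlo ones, with $O(\sqrt n\,\varepsilon^{-4})$ draws for $n$ observations.

**Connections to information estimation**

The need for repeated imputations in variance estimation is classical (Rubin, 1987). Numerical differentiation of the EM map is the idea of supplemented EM (Meng and Rubin, 1991), and our forward difference is a Monte Carlo analogue. The reverse correction is what improves the rate.

**Connections to zeroth-order methods**

Step 3 of Algorithm 3 uses the sphere estimator of Flaxman et al. (2005). Searching in a span of surrogate gradients appears in Maheswaranathan et al. (2019). We control the spans by Maurey's empirical method (Pisier, 1981) and allocate samples as in multilevel Monte Carlo (Giles, 2008).

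**Comparison with Classical Methods**

The table lists the exponent of $1/\varepsilon$ needed for $\mathbb E\|\nabla F\|\le\varepsilon$, up to logarithms.

| Method | Imputations | $p=2$ | General $p$ |
|---|---|---|---|
| SGD (Ghadimi and Lan, 2013) | 1 | $4$ | $4$ |
| Extrapolated momentum (Cutkosky and Mehta, 2020; He, 2024) | 1 | $4$ | $3+\frac1{p-1}$ |
| **Algorithm 1 (optimal)** | 1 | $10/3$ | $3+\frac2{3p}$ |
| Louis' identity with Arjevani et al. (2020) | 2 | $3$ | $3$ |

Corollary 1 of Fang and Li (2021), under their own assumptions, corresponds to exponent $5$ on this scale.

## 4. Theoretical Analysis

Fix an integer $p\ge2$. We use two assumptions.

**A1** $H$ is $p$ times continuously differentiable in $\theta$, and $\|\nabla^kH(\theta')\|_*\le1$ for all $\theta'\in\mathbb R^d$ and $1\le k\le p$.

**A2** $F(0)-\inf F\le\Delta$.

Any other bound $L\ge1$ in A1 reduces to $1$ by rescaling $\theta$. We assume neither convexity nor a compact parameter set.

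### 4.1. Missing Information

**Theorem 1** *Assume A1. For $h\le h_0(p)$ and $b\ge8h^{-p}$, Algorithm 2 makes $O(b)$ calls and satisfies*
$$\|\mathbb E\hat M(\theta,v)-M(\theta)v\|\le Ch^{3p/2-1},\qquad \mathbb E\|\hat M(\theta,v)-M(\theta)v\|^2\le C\Big(h^{3p-2}+\frac1{h^2b}\Big).$$
*In particular, for large $N$, a root mean squared error of $CN^{-1/2+1/(3p)}$ is attained with $N$ calls, in every dimension.*

For $p=2$ the rate is $N^{-1/3}$. A plain finite difference has bias $O(h)$ and the same variance bound, which gives $N^{-1/4}$.

### 4.2. Stationary Points

**Theorem 2** *Assume A1–A2. For $\varepsilon\le\varepsilon_1(p)$, Algorithm 1 with $\gamma=c\varepsilon$ satisfies $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon$ and makes at most*
$$C\big(\Delta\varepsilon^{-3-2/(3p)}+\varepsilon^{-2}\big)$$
*calls, in every dimension.*

The count does not include the linear algebra in Algorithm 3, which involves subspaces of dimension $O(\varepsilon^{-2/3})$.

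## 5. Analysis of Lower Bounds

We next show that both rates are optimal.

**Theorem 3** *Let $N\ge N_0(p)$, and consider a single-imputation algorithm with at most $N$ Impute calls and any number of Score calls. There is a well-specified model with $\theta^*=0$, satisfying A1 in dimension $O(N^{1/3})$, on which its estimate of $M(0)e_1$ has error at least $cN^{-1/2+1/(3p)}$ with probability at least $3/4$.*

In these models $\mathbb E_0[g_0g_0^\top]$ is known. The same bound therefore holds for the Fisher information $I(\theta^*)e_1$.

**Theorem 4** *Let $\varepsilon\le\varepsilon_2(p,\Delta)$, and consider a single-imputation algorithm with at most $c\Delta\varepsilon^{-3-2/(3p)}$ calls. There are a model and a data law $Q$ satisfying A1–A2, in dimension polynomial in $1/\varepsilon$, on which its output has $\|\nabla F(\hat\theta)\|>2\varepsilon$ with probability at least $3/4$.*

The data law in Theorem 4 is not a member of the model. Like the bounds of Arjevani et al. (2023), the proof forces the algorithm to discover many hidden directions. Here the directions are hidden in a posterior covariance.

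The exponent has a short heuristic explanation. A feature of width $\lambda$ can have height $\lambda^p$ under A1. Correlating it with one of $K$ gradient directions changes $\nabla F$ by $\varepsilon=\lambda^pK^{-1/2}$. Learning that direction costs $K\lambda^{-2p}$ imputations in the forward way and $K^3$ in reverse. The two costs agree at $K=\lambda^{-p}$, where $\lambda=\varepsilon^{2/(3p)}$. There is room for $\Delta/(\lambda\varepsilon)$ such features, each costing $\varepsilon^{-2}$.

**Corollary 1** *Fix $p$ and $\Delta$, and let $\varepsilon\to0$. Under A1–A2, the optimal dimension-free single-imputation complexity is $\Theta(\Delta\varepsilon^{-3-2/(3p)})$. If each observation may be imputed twice, $O(\Delta\varepsilon^{-3})$ calls suffice.*

The last sentence combines Louis' identity with the method of Arjevani et al. (2020). We include it only as the benchmark.

## 6. Conclusion

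We have determined the dimension-free cost of imputing each observation once, both for finding stationary points and for estimating the missing information along a vector. Under A1, one imputation improves polynomially on SGD, yet remains polynomially worse than two. The lower bounds concern black-box access. They do not cover methods that exploit a closed-form posterior or deliberately return to an observation. The sharp rates in fixed dimension, and those for the dependent labels of network models, remain open.

## Appendix A. Proofs of the Upper Bounds

### A.1. Tilted Posteriors

Fix $\theta$. For a scalar $D(y,z)$, put
$$W^D=e^{-D}/\mathbb E_\theta[e^{-D}\mid y],\qquad \mathbb E^DX=\mathbb E_\theta[W^DX].$$
If $D=H(\theta')-H(\theta)$, then $\mathbb E^D=\mathbb E_{\theta'}$. For differentiable families,
$$\begin{aligned}\tfrac d{dt}W^{D_t}&=-W^{D_t}\big(\dot D_t-\mathbb E^{D_t}[\dot D_t\mid y]\big),\\ \tfrac d{dt}\mathbb E^{D_t}[X_t\mid y]&=\mathbb E^{D_t}[\dot X_t\mid y]-\mathrm{Cov}^{D_t}(X_t,\dot D_t\mid y).\end{aligned}\tag{4}$$

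One domination argument serves throughout. Let $\Lambda\ge1$ with $\|\Lambda\|_*\le C$, and set $\Xi=e^{\delta\Lambda}+\mathbb E_\theta[e^{\delta\Lambda}\mid y]$. If $|D|\le\delta\Lambda/2$, Jensen's inequality gives
$$W^D\le\Xi,\qquad\Lambda^k\le C_{k,\delta}\Xi,\qquad\mathbb E^D[\Lambda^k\mid y]\le C_{k,\delta}\Xi^2.$$
Also, $\mathbb E_\theta\Xi^n\le2^{n+1}$ whenever $n\ge1$ and $n\delta\|\Lambda\|_*\le1$.

Apart from explicit powers of $\|w\|$ or $h$, each expression obtained below from (4) is bounded by a sum of $O(1)$ products of $O(1)$ such factors. We fix $\delta=\delta(p)$ so small that all of them are dominated by a variable with bounded second moment. This justifies the differentiations under expectations and the $O(\cdot)$ bounds. The condition $|D|\le\delta\Lambda/2$ will hold by taking $r_0$ and $h_0$ small.

**Lemma 1** *Assume A1 and let $\|R\|_*\le1$. There is $r_0(p)>0$ such that the following hold for all $\theta$ and $\|w\|\le r_0$.*

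*(a) $\nabla F(\theta)=\mathbb E_\theta g_\theta$ is $C$-Lipschitz, and (3) holds.*

*(b) $\nabla_\theta\mathbb E_\theta R=-\mathcal C_\theta(g_\theta,R)$.*

*(c) $\mathcal C_{\theta+w}(g_{\theta+w},R)-\mathcal C_\theta(g_\theta,R)=\mathbb E_\theta X_w$, where $X_w\in\mathrm{span}\{g_\theta,g_{\theta+w}\}$ and $\mathbb E_\theta\|X_w\|^2\le C\|w\|^2$.*

*Proof.* Take
$$\Lambda=1+|R|+\|g_\theta\|+\int_0^1\|\nabla^2H(\theta+sw)\|\,ds,\qquad D_s=H(\theta+sw)-H(\theta).$$
Then $\|\Lambda\|_*\le5$. For $s\in[0,1]$, each of $|D_s|$, $|\dot D_s|$ and $\|g_{\theta+sw}-g_\theta\|$ is at most $\Lambda\|w\|$.

Differentiating $F(\theta+sw)-F(\theta)=-\mathbb E_Q\log\mathbb E_\theta[e^{-D_s}\mid y]$ and $\mathbb E^{D_s}R$ gives the directional derivatives in (a) and (b). They are continuous in $\theta$ by the two estimates that follow.

First, by (4),
$$\begin{aligned}\tfrac d{ds}\mathbb E_{\theta+sw}g_\theta&=-\mathcal C_{\theta+sw}(g_\theta,\langle g_{\theta+sw},w\rangle)\\&=-\mathcal C_{\theta+sw}(g_\theta,\langle g_\theta,w\rangle)+O(\|w\|^2)=-M(\theta)w+O(\|w\|^2).\end{aligned}$$
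Integrating gives (3), whose right side is $O(\|w\|)$.

Second, put $B_s=W^{D_s}(R-\mathbb E^{D_s}[R\mid y])$, so that $\mathcal C_{\theta+sw}(g_{\theta+sw},R)=\mathbb E_\theta[B_sg_{\theta+sw}]$. Then (c) holds with
$$X_w=B_1(g_{\theta+w}-g_\theta)+g_\theta\int_0^1\dot B_s\,ds,$$
since both terms are $\|w\|$ times a dominated factor. ∎

### A.2. Nested Subspaces

**Lemma 2** *Assume A1. Suppose that $\tilde R$ is computed from $O(1)$ scores and independent randomness, that $\mathbb E[\tilde R\mid y,z]=R$, and that $\|\tilde R\|_*\le1$. For $b\ge m$, Algorithm 3 makes $O(b)$ calls. With $c_*=\mathcal C_\theta(g_\theta,R)$,*
$$\|\mathbb E\hat c-c_*\|^2\le C/m,\qquad\mathbb E\|\hat c-c_*\|^2\le C(1/m+m^2/b).$$

*Proof.* The number of calls is $O(m+b+\ell)=O(b)$. We use Maurey's observation: if a random subspace $V$ contains $n$ independent copies of $X$, then it contains their average, so
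$$\mathbb E\,\mathrm{dist}(\mathbb EX,V)^2\le\mathbb E\|X\|^2/n.\tag{5}$$

Let $c_k$ be the average of $\mathcal C_{\theta+w}(g_{\theta+w},R)$ over the ball of radius $r_k$ in $V_k$. By Lemma 1(b) and the divergence theorem in $V_k$, the conditional mean of $\hat c_k$ given the subspaces is $\Pi_kc_k$. Hence the conditional mean $\bar c$ of $\hat c$ satisfies
$$\bar c-c_*=-(I-\Pi_0)c_*+\sum_{k=0}^\ell(\Pi_k-\Pi_{k+1})(c_k-c_*).$$
The terms are orthogonal because the subspaces are nested. We bound them in turn.

- We have $c_*=\mathbb E_\theta[B_0g_\theta]$ with $B_0$ scalar. By (5), the first term has mean square at most $C/m$.
- For $k<\ell$, condition on $V_k$. Lemma 1(c) gives $\Pi_k(c_k-c_*)=\mathbb E[\Pi_kX_w]$, where $w$ is also averaged. The space $V_{k+1}$ contains $m8^{-k-1}$ independent copies of $\Pi_kX_w$. By (5), this term has mean square at most $Cr_k^28^{k+1}/m\le C2^{-k}/m$.
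- The last term has squared norm at most $Cr_\ell^2\le C/m$.

Thus $\mathbb E\|\bar c-c_*\|^2\le C/m$. Finally, $\dim V_k\le2m8^{-k}$, so
$$\mathbb E\|\hat c-\bar c\|^2\le C\sum_k\frac{m^264^{-k}}{16^{-k}\,b2^{-k}}\le\frac{Cm^2}b.\qquad∎$$

### A.3. Proof of Theorem 1

Let $2ph\le1$ and take
$$\Lambda=1+\sum_{k=1}^{p-1}\|\nabla^kH(\theta)\|+\frac1{2ph}\int_0^{2ph}\|\nabla^pH(\theta+tv)\|\,dt.$$
The Taylor polynomial of $t\mapsto g_{\theta+tv}$ of degree $p-2$ has coefficients $O(\Lambda)$ and remainder $O(\Lambda h^{p-1})$ on $[0,2ph]$. It differs from $G$ by the interpolant of this remainder, whose $t^i$ coefficient is $O(\Lambda h^{p-1-i})$. Therefore $G$ has coefficients $O(\Lambda)$, and on $[0,2ph]$,
$$\|g_{\theta+tv}-G(t)\|\le C\Lambda h^{p-1},\qquad|R_t|,\ |\tilde R_t|\le C\Lambda h^p.\tag{6}$$

Put $D_t=\int_0^t\langle v,G(s)\rangle\,ds$, so that $H(\theta+tv)-H(\theta)=D_t+R_t$. Define $\Psi(t)=\mathbb E^{D_t}G(t)$. Both $D_t$ and $G(t)$ are polynomials in $t$ with coefficients $O(\Lambda)$. By (4), the first $2p-1$ derivatives of $\Psi$ are $O(1)$ on $[0,2ph]$. Since $G(0)=g_\theta$,
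$$\mathbb E_\theta G'(0)-M(\theta)v=\Psi'(0)=\frac1h\sum_i\kappa_i\Psi(ih)+O(h^{2p-2}).\tag{7}$$

For fixed $t$, let $\phi(s)=\mathbb E^{D_t+(1-s)R_t}G(t)$. Then $\phi(0)=\mathbb E_{\theta+tv}G(t)$ and $\phi(1)=\Psi(t)$. By (4) and (6), $\phi'(0)=\mathcal C_{\theta+tv}(G(t),R_t)$ and $\phi''=O(h^{2p})$. Replacing $G(t)$ by $g_{\theta+tv}$ in the covariance costs $O(h^{2p-1})$. Hence
$$\Psi(t)=\mathbb E_{\theta+tv}G(t)+\mathcal C_{\theta+tv}(g_{\theta+tv},R_t)+O(h^{2p-1}).\tag{8}$$

Algorithm 2 estimates the terms of (7) and (8). Its plain averages are unbiased and contribute variance $O(1/(h^2b))$. Algorithm 3 is linear in $\tilde R$, so Lemma 2 applies with the errors multiplied by $O(h^p)$. As $h^{-p}\le m\le8h^{-p}$, the bias is
$$O(h^{2p-2}+h^{p-1}m^{-1/2})=O(h^{3p/2-1}),$$
where we used $p\ge2$. The mean squared error is
$$O\big(h^{3p-2}+h^{-2}/b+h^{2p-2}m^2/b\big)=O\big(h^{3p-2}+1/(h^2b)\big).$$
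For the last assertion, take $b$ proportional to $N$ and $h=b^{-1/(3p)}$. ∎

### A.4. Proof of Theorem 2

For small $\gamma$, Theorem 1 applies, because $b\ge\gamma^{-1}\ge8\gamma^{-2/3}=8h^{-p}$. Let $e_t=\hat g_t-\nabla F(\theta_t)$. At a snapshot, $\mathbb E\|e_t\|^2\le C\gamma^2$.

Between snapshots, use (3), Theorem 1 and $h^{3p/2}=\gamma$. The increment $e_t-e_{t-1}$ has conditional mean of norm
$$O(\gamma^2+\gamma h^{3p/2-1})=O(\gamma^2/h)$$
and conditional variance
$$O\big(\gamma^2/b+\gamma^2h^{3p-2}+\gamma^2/(h^2b)\big)=O(\gamma^3/h).$$
An epoch has at most $2h/\gamma$ steps. Summing the conditional means and the martingale parts separately gives $\mathbb E\|e_t\|^2\le C\gamma^2$ for every $t$.

By Lemma 1(a),
$$F(\theta_{t+1})\le F(\theta_t)-\gamma\|\nabla F(\theta_t)\|+2\gamma\|e_t\|+C\gamma^2.$$
Summing over $t$ yields $\mathbb E\|\nabla F(\hat\theta)\|\le\Delta/(S\gamma)+C\gamma\le(C+1)\gamma$. The number of calls is
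$$O\big(Sb+(S/q+1)\gamma^{-2}\big)=O(\Delta\gamma^{-3}/h+\gamma^{-2}).\qquad∎$$

For the two-imputation statement in Corollary 1, let $g,g'$ be the gradients at $\theta$ from two independent imputations of one observation. Then $\frac12(g-g')\langle g-g',v\rangle$ is unbiased for $M(\theta)v$ and has bounded variance. Use an average of $b$ such terms in place of $\hat M$, and repeat the proof with $h=1$.

## Appendix B. Proofs of the Lower Bounds

### B.1. Common Ingredients

Let $J$ be a large integer and $K=J^p$. We use model (1) with $z=(\eta,\zeta)$, $a=(a^\eta,a^\zeta)$ and
$$\Sigma=\frac12I+\frac14\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}.$$
If $\|U\|\le5/4$, then $0\prec\Sigma\prec I$. By (2), an imputation is
$$\eta=\tfrac12a^\eta+\tfrac14U^\top a^\zeta+\xi,\qquad\zeta=\tfrac12a^\zeta+\tfrac14Ua^\eta+\xi',\tag{9}$$
with $\xi,\xi'$ independent standard Gaussian vectors. Scores do not depend on $y$. Equation (9) defines an oracle for every $U$, and this is the oracle of a model when $\|U\|\le5/4$.

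Choose a smooth $\chi$ with $\chi(r)=r$ on $[0,2]$, $0\le\chi'\le1$, and $\chi$ constant on $[5/2,\infty)$. On $\mathbb R^K$ put $\rho(x)=\int_0^{\|x\|}\chi$ and $\sigma=\nabla\rho$. Then $\sigma(x)=x$ for $\|x\|\le2$, and
$$\min(\|x\|,2)\le\|\sigma(x)\|\le5/2,\qquad\|D\sigma\|\le1.$$
Each derivative of $\sigma$ is bounded independently of $K$.

**Lemma 3** *Let $u_1,\dots,u_T$ be independent $N(0,I_K/K)$ vectors, called keys. Suppose we adaptively observe either a key exactly or a measurement $Eu_j+\xi$. Here $j$ and the matrix $E$ depend on the history, and $\xi$ is fresh standard Gaussian noise. Define the load of $u_j$ as the sum of $\|E\|_F^2$ over its measurements. If $u_j$ has not been observed exactly and has load at most $K^2$, then every $x$ determined by the history satisfies*
$$\mathbb P(\|u_j-x\|\le1/4\mid\text{history})\le e^{-K/2}.$$

*Proof.* By induction, the keys are conditionally independent, and $u_j$ is Gaussian with precision $KI+\sum E^\top E$. This matrix has trace at most $2K^2$, hence determinant at most $(2K)^K$. The density of $u_j$ is thus at most $(K/\pi)^{K/2}$. A ball of radius $1/4$ has volume at most $(\pi e/(8K))^{K/2}$. The product is $(e/8)^{K/2}\le e^{-K/2}$. ∎

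We also use the following bound (Davidson and Szarek, 2001, Theorem II.13). A $K\times J$ matrix of independent standard Gaussians has norm above $\sqrt K+\sqrt J+t$ with probability at most $e^{-t^2/2}$. For large $J$ we have $J\le K/64$. A matrix whose columns are at most $J$ keys then has norm above $5/4$ with probability at most $e^{-K/128}$.

The models below satisfy A1 with some constant $L(p)$ in place of $1$. Replacing $H(\theta)$ by $H(\theta/L)$ changes the conclusions only by constants.

### B.2. Proof of Theorem 3

Take $J=\lceil N^{1/(3p)}\rceil$, one key $U=u$, and $\theta=(t,w)\in\mathbb R\times\mathbb R^K$. Set
$$a^\eta=K^{-1}\sin(Jt),\qquad a^\zeta=K^{-1/2}\sigma(w),\qquad A=\|a\|^2/2.$$
Under $\nu$ the variable $z$ is standard Gaussian, so (1) is a probability density with proportionality constant $1$. Since $a(0)=0$, the model is well specified at $\theta^*=0$. For $k\le p$,
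$$\|\nabla^kH\|\le C(1+|\eta|+\|\zeta\|/\sqrt K),$$
which gives A1 by (9).

We have $M(0)=Da(0)^\top\Sigma\,Da(0)$. The $w$-component of $M(0)e_1$ is therefore $\frac14JK^{-3/2}u$.

Give the algorithm every imputed $z$, so that it can compute all scores itself. By (9), each imputation adds load at most $\frac1{16K}+\frac{25}{64K}\le1/K$. Since $N\le K^3$, the final load is at most $K^2$.

An error of at most $JK^{-3/2}/16$ would locate $u$ within $1/4$. By Lemma 3, this has probability at most $e^{-K/2}$. Hence some fixed $u$ with $\|u\|\le5/4$ makes it have probability at most $1/4$. Finally, $JK^{-3/2}\ge cN^{-1/2+1/(3p)}$. ∎

### B.3. Proof of Theorem 4

**Construction.** Put $\varepsilon_0=K^{-3/2}$. There are $n_0$ consecutive blocks of $J$ keys, so $T=Jn_0$. Let $l(j)$ be the block of key $j$. The matrix $U$ is block diagonal, and its $l$-th block has the keys of block $l$ as columns. Thus $\eta\in\mathbb R^T$ and $\zeta=(\zeta_1,\dots,\zeta_{n_0})$ with $\zeta_l\in\mathbb R^K$. Assume for now that $\|U\|\le5/4$.

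Write the parameter as
$$\theta=(x/J,\ w/J,\ t),\qquad x=(x_1,\dots,x_T),\quad x_j,w\in\mathbb R^K,\quad t\in\mathbb R^{n_0}.$$
Fix two smooth nondecreasing functions with values in $[0,1]$:

- $\Gamma$ equals $0$ on $(-\infty,2/3]$ and $1$ on $[3/4,\infty)$.
- $\psi$ is constant near $0$, equals $1$ on $[1/5,\infty)$, and has $\psi'\ge1$ on $[1/9,1/8]$.

With $r_j=\|x_j-u_j\|$, define
$$\alpha_j=\Gamma(6r_j),\qquad\beta_l=\Gamma\Big(\sum_{l(j)=l}\alpha_j^2\Big),$$
$$s_j=\Gamma\Big(\alpha_j^2-\sum_{i<j}\alpha_i^2\Big),\qquad\tau_l=\Gamma\Big(\Gamma(t_l)^2-\sum_{i<l}\Gamma(t_i)^2\Big).$$
At any point, the argument of $s_j$ exceeds $1/2$ for at most one $j$, and all other $s_j$ vanish nearby. If all $\alpha_j\in\{0,1\}$, then $s$ indicates the first $j$ with $\alpha_j=1$. The same statements hold for $\tau$, with $\Gamma(t_l)$ in place of $\alpha_j$.

For an absolute constant $B$ chosen below, let
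$$\begin{aligned}\Phi_0={}&2\rho(w)+\sum_j\{\rho(x_j)+B\psi(r_j)\}+J\sum_l\Big\{\sqrt{1+(t_l-\beta_l)^2}+\beta_l\Big\}\\&-\sum_js_j\langle\sigma(x_j),\sigma(w)\rangle.\end{aligned}$$
In (1) take
$$a^\eta_j=s_j/K,\qquad a^\zeta_l=4K^{-1/2}\tau_l\,\sigma(w/J),\qquad A=\frac{\varepsilon_0}J\Phi_0+\frac14\|a\|^2.$$
The function $A$ is bounded below and $a$ is bounded. With a small proportionality constant, (1) has total mass below $1$ for every $\theta$. We assign the remaining mass to an extra response that has probability zero under $Q$. Then, up to an additive constant,
$$F=\frac{\varepsilon_0}J\Phi,\qquad\Phi=\Phi_0-\sum_js_j\tau_{l(j)}\langle u_j,J\sigma(w/J)\rangle.\tag{10}$$

**Verification of A2.** We have $\Phi(0)\le(B+3)T$ and $\inf\Phi\ge-25/4-25J/8\ge-10T$. So A2 holds for
$$n_0=\lfloor\Delta/\{(B+13)\varepsilon_0\}\rfloor.$$

**Verification of A1.** Consider a sum of functions of disjoint groups of variables, each with uniformly bounded derivatives. Its derivatives of order at least two are bounded independently of the number of terms. The gradient of a signed sum of the $\alpha_i^2$ has norm at most $C(\sum\alpha_i^2)^{1/2}$. Wherever $s_j$ or $\beta_l$ is not locally constant, the relevant sum $\sum\alpha_i^2$ is at most $3/2$. The same reasoning applies to $\tau_l$. Hence $s_j$, $\beta_l$ and $\tau_l$ have derivatives of size $O(1)$ in $(x,t)$, up to order $p$.

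It follows that, in the variables $(x,w,t)$, we have $\|\nabla\Phi_0\|\le CJ\sqrt{n_0}$ and $\|\nabla^k\Phi_0\|\le CJ$ for $2\le k\le p$. Passing to $\theta$ multiplies a $k$-th derivative by at most $J^k$. So $(\varepsilon_0/J)\Phi_0$ has gradient of norm at most
$$C\varepsilon_0J\sqrt{n_0}\le C\sqrt\Delta\,K^{-1/4},$$
and higher derivatives of norm at most $C\varepsilon_0K$. Both are $O(1)$ once $J$ is large in terms of $\Delta$.

The $\theta$-derivatives of $a^\eta$ up to order $p$ are $O(J^p/K)=O(1)$, and those of $a^\zeta$ are $O(K^{-1/2})$. Near any $\theta'$, at most one $s_j$ and one $\tau_l$ are nonzero. For those indices,
$$\|\nabla^kH(\theta')\|\le C(1+|\eta_j|+\|\zeta_l\|/\sqrt K),$$
and A1 follows from (9).

**Lemma 4** *Let $\delta_0=1/100$. For suitable $B$ and large $J$, if $\|\nabla F(\theta)\|\le\delta_0\varepsilon_0$, then $\|x_j-u_j\|<1/9$ for every $j$.*

*Proof.* By (10), $\nabla F=\varepsilon_0(\nabla_x\Phi,\nabla_w\Phi,J^{-1}\nabla_t\Phi)$. Each of the three parts in parentheses has norm at most $\delta_0$.

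*Step 1.* We have
$$\nabla_w\Phi=2\sigma(w)-\sum_js_j\{D\sigma(w)\sigma(x_j)+\tau_{l(j)}D\sigma(w/J)u_j\}.$$
Thus $2\|\sigma(w)\|\le5/2+5/4+\delta_0<4$, and so $\|w\|<2$. Near this point, $\sigma(w)=J\sigma(w/J)=w$.

*Step 2.* Suppose $r_j\in[1/9,1/8]$, and differentiate $\Phi$ in $x_j$ along $(x_j-u_j)/r_j$. The term $B\psi(r_j)$ contributes at least $B$. The sum over blocks contributes a nonnegative amount, since it increases with $\beta_l$ and $\beta_l$ is nondecreasing in $r_j$. By Step 1, the remaining terms are bounded by an absolute constant independent of $B$. For large $B$ the derivative exceeds $\delta_0$, a contradiction. Therefore all $\alpha_j$, $s_j$ and $\beta_l$ lie in $\{0,1\}$ and are locally constant.

*Step 3.* We have
$$J^{-1}\partial_{t_l}\Phi=\frac{t_l-\beta_l}{\sqrt{1+(t_l-\beta_l)^2}}+O(1/J).$$
Hence $|t_l-\beta_l|<1/4$, which gives $\Gamma(t_l)=\beta_l$.

*Step 4.* Suppose some $\alpha_j=1$, and take the first such $j$. Then $s_j=1$. Its block is the first with $\beta_l=1$, so $\tau_{l(j)}=1$. With $\mu=B\psi'(r_j)/r_j\ge0$,
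$$\nabla_w\Phi=2w-\sigma(x_j)-u_j,\qquad\nabla_{x_j}\Phi=\sigma(x_j)-D\sigma(x_j)w+\mu(x_j-u_j).$$
If $\|x_j\|\ge2$, then $r_j\ge3/4$ and $\mu=0$. The two equations then give
$$\|\sigma(x_j)\|\le\|w\|+\delta_0\le\tfrac12(\|\sigma(x_j)\|+5/4+\delta_0)+\delta_0.$$
This forces $\|\sigma(x_j)\|<2$, which is impossible. So $\|x_j\|<2$, and
$$\nabla_{x_j}\Phi+\tfrac12\nabla_w\Phi=(\tfrac12+\mu)(x_j-u_j).$$
It follows that $r_j\le3\delta_0<1/9$, contradicting $\alpha_j=1$. Thus every $\alpha_j=0$, and Step 2 gives $r_j<1/9$. ∎

**The information bound.** Draw the keys as in Lemma 3, and let the algorithm make $N<TK^3/7$ calls. We compare its run with an auxiliary run that obeys four rules.

1. An Impute call reveals all of $\zeta$.
2. A Score call reveals the one coordinate $\eta_j$ of the stored pair, if any, on which its answer depends.
3. After each call, every key whose load exceeds $K^2$ is *released*, that is, revealed exactly.
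4. In computing $a$, $A$ and their derivatives, each unreleased key is handled by setting $\alpha_j\equiv1$ and $\psi(r_j)\equiv1$. Equation (9) still uses the true $U$.

The functions $a$ and $A$ depend on $u_j$ only through $\alpha_j$ and $\psi(r_j)$. Under rule 4 they are therefore determined by the history, and every answer can be computed from what has been revealed.

By (9), revealing $\zeta$ measures at most one key, because at most one $a_j^\eta$ is nonzero. It adds load at most $1/(16K)$. Revealing a new coordinate $\eta_j$ measures $u_j$ with fresh noise and adds load at most $\|a^\zeta_{l(j)}\|^2/16\le7/K$. Lemma 3 thus applies to the auxiliary run. At most $7N/K^3<T$ keys are ever released.

Call a queried point, or the output, a *hit* if $\|x_j-u_j\|\le1/4$ for some key that is unreleased at that time. By Lemma 3, the auxiliary run contains a hit with probability at most $(N+1)Te^{-K/2}$.

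When $r_j>1/4$, both $\alpha_j$ and $\psi(r_j)$ equal $1$ in a neighborhood. So if there is no hit, the true and auxiliary runs coincide under the same noise. Some key is then unreleased and farther than $1/4$ from the corresponding output coordinate. If also $\|U\|\le5/4$, Lemma 4 gives $\|\nabla F(\hat\theta)\|>\delta_0\varepsilon_0$.

The exceptional probability is at most
$$(N+1)Te^{-K/2}+n_0e^{-K/128}.$$
For fixed $\Delta$ it tends to zero, since $N$ and $T$ are polynomial in $K$. Hence, for large $J$, some fixed $U$ with $\|U\|\le5/4$ gives $\|\nabla F(\hat\theta)\|>\delta_0\varepsilon_0$ with probability at least $3/4$.

Rescale by $L$, and take the largest $J$ with $\delta_0J^{-3p/2}/L\ge2\varepsilon$. Then $\varepsilon_0=\Theta(\varepsilon)$, and
$$TK^3/7=Jn_0\varepsilon_0^{-2}/7\ge c\Delta\varepsilon^{-3-2/(3p)}.$$
The dimension is $(T+1)K+n_0$, which is polynomial in $1/\varepsilon$. This proves Theorem 4. Together with Theorem 2 and the two-imputation bound in Appendix A.4, it also proves Corollary 1. ∎
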